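\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{{\cal A}}
\newcommand{\K}{{\cal K}}
\newcommand{\thm}[2]{\medskip\noindent{\bf Theorem (#1)} {\it #2}\hfill$\blacksquare$\medskip}

\title{Safe Feature Elimination with Random Penalty Weights:\\ Sharp Dimension-Free Bounds for the LASSO\\ and Smooth Sparse Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe feature elimination (SAFE) never discards a feature used by the LASSO, but it comes with no bound on the number of features it keeps. We prove such bounds for every data set, once the penalty of each feature is multiplied by an independent random weight whose typical distance from one is $1/p$. The parameter $p$ need only be logarithmic in the number of features. Let $\kappa$ be the norm of the response divided by the smallest penalty of interest. Over the whole range of penalties, sequential SAFE keeps $O(\kappa^2p^{3/2})$ features in expectation, and the exact solution path has $O(\kappa^2p^{3/2})$ expected breakpoints. This order is attained, so in the worst case no safe test does better by more than a constant factor. The path can be computed in $O(\kappa p)$ passes over the data, with memory proportional to the largest support plus a logarithmic term. Without the weights, memory-limited sequential elimination can need exponentially many stages. The upper bounds extend to every non-negative convex loss with a Lipschitz gradient, including the logistic loss.
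\end{abstract}

\section{Introduction}

Let $X\in\reals^{m\times n}$ be a matrix whose columns $x_1,\ldots,x_n$ are the features, scaled so that $\|x_k\|_2\le1$, and let $y\in\reals^m$ be a response. The LASSO \cite{tib} is the case $\omega_1=\cdots=\omega_n=1$ of the problem
\begin{equation}
{\cal P}(\lambda)\;:\;\min_w\ \frac12\|Xw-y\|_2^2+\lambda\|w\|_\omega,\qquad \|w\|_\omega:=\sum_{k=1}^n\omega_k|w_k|.\label{eq:lasso}
\end{equation}
El Ghaoui, Viallon and Rabbani \cite{safe} showed that duality can certify, before ${\cal P}(\lambda)$ is solved, that certain features have a zero coefficient. Working with text data at large penalties, they made two experimental observations. First, their test leaves few features. Second, a problem too large for memory can be solved by lowering $\lambda$ in a modest number of stages, each solution feeding the next test. One problem with $127{,}025$ features took $25$ stages, with at most $1{,}000$ features in memory.

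Many sharper tests have followed \cite{dpp,gap,gap2,xiang,larsson}. Their guarantees are conditional: an inactive feature is removed once the safe region is small compared with the slack of its dual constraint. This does not say how many features have a small slack, or how often that set changes with $\lambda$. In the worst case the answers are discouraging. The solution path can have $(3^n+1)/2$ linear segments \cite{my}, and we show below that the staged scheme can need $(n/m)^{\Omega(m)}$ stages, even at large penalties.

In this paper we prove both observations for \emph{every} $X$ and $y$, after a slight random change of the weights. We take
\begin{equation}
\omega_k=\xi_k^{1/p},\qquad \xi_1,\ldots,\xi_n\text{ independent standard exponentials},\qquad p\ge\max(2,\log_2n).\label{eq:weights}
\end{equation}
This amounts to rescaling the columns, so it preserves the zero pattern, the rank and all angles between features. If $p=\epsilon^{-1}\log(2n/\delta)$ with $\epsilon,\delta\le1/2$, all weights lie in $[e^{-\epsilon},e^{\epsilon}]$ with probability at least $1-\delta$. At every $\lambda$, a solution of (\ref{eq:lasso}) then minimizes the unweighted objective within a factor $e^{2\epsilon}$. The words ``safe'' and ``exact'' below refer to the weighted problem.

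Let $\lambda_d$ be the smallest penalty of interest and let $\kappa=\|y\|_2/\lambda_d$. Our main result concerns three quantities on the range $\lambda\ge\lambda_d$: the number of features that sequential SAFE ever keeps, the number that ever have a non-zero coefficient, and the number of times a feature enters the active set. For each of them, the largest expected value over all data sets is
\[
\Theta\big(\kappa^2p^{3/2}\big).
\]
The upper bound holds for all $\kappa\ge1$, and the lower bound for $p\ge1000$ and $34\le\kappa\le2^{p/3}$. The constants are absolute. No margin, condition number or sample size appears, and $n$ enters only through the requirement $p\ge\log_2n$.

The closest earlier work is the smoothed analysis of the LASSO path, in which Gaussian noise of level $\sigma$ is added to every entry of $X$. Li and Singer \cite{ls} bound the number of segments by $O(m^{1.1}(n/\delta\sigma)^6)$ with probability $1-\delta$, for $m\ge n$. Sharma \cite{sharma} obtains an expected bound of order $mn^{5/2}\sigma^{-2}$, up to a logarithm, by counting level crossings one feature at a time, as we also do. Those bounds cover all $\lambda>0$ and are polynomial in the dimensions. Ours covers $\lambda\ge\lambda_d$, perturbs only $n$ numbers, is polylogarithmic in $n$ for fixed $\epsilon$ and $\kappa$, and does not require a piecewise linear path. A separate line of work builds approximate paths with $O(\epsilon^{-1/2})$ pieces \cite{my} and approximate solutions with $O(\epsilon^{-1})$ non-zeros \cite{clarkson}. Together they suggest the exponent $3/2$, but they do not control exact solutions or what a safe test keeps.

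Random penalty weights were proposed for statistical purposes by Meinshausen and B\"uhlmann \cite{mb}. Exponential perturbations of right-hand sides appear in analyses of the simplex method \cite{ks,book}, with bounds polynomial in the dimension.

Section~\ref{sec:lasso} derives the bounds for the LASSO, and section~\ref{sec:using} applies them to memory-limited computation. Section~\ref{sec:general} treats general losses. Section~\ref{sec:examples} contains the lower bounds. Two calculations are placed in appendices.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max(a,0)$ and $[n]=\{1,\ldots,n\}$. For $\pi\in\reals^n$ and $B\subseteq[n]$, we set $\pi(B)=\sum_{k\in B}\pi_k$. A dot is a derivative in $\lambda$, and $C$ is an absolute constant that may change between occurrences. The data are fixed before the weights are drawn. We assume (\ref{eq:weights}) and $\kappa\ge1$ unless stated otherwise.

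\section{The SAFE method for the weighted LASSO}\label{sec:lasso}

\subsection{Dual point and optimality conditions}\label{sec:dual}

To a vector $w$ we associate $\theta=Xw-y$, and we put $R=\|y\|$, so that $\kappa=R/\lambda_d$. Our counting arguments use only three facts. First, $w$ solves ${\cal P}(\lambda)$ if and only if
\begin{equation}
|x_k^T\theta|\le\lambda\omega_k,\qquad w_k\,x_k^T\theta=-\lambda\omega_k|w_k|,\qquad k\in[n].\label{eq:kkt}
\end{equation}
Second, any two pairs $(w,\theta)$ and $(w',\theta')$ satisfy (here with equality)
\begin{equation}
\|\theta-\theta'\|^2\le(\theta-\theta')^TX(w-w').\label{eq:coco}
\end{equation}
Third, comparison with $w=0$ shows that at an optimum
\begin{equation}
\|\theta\|\le R,\qquad\lambda\|w\|_\omega\le R^2/2.\label{eq:size}
\end{equation}

If two pairs satisfy the $k$-th condition in (\ref{eq:kkt}) with penalties $\lambda\omega_k$ and $\lambda'\omega_k'$, then expanding the product gives
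\begin{equation}
(w_k-w_k')\,x_k^T(\theta-\theta')\le(\lambda'\omega_k'-\lambda\omega_k)(|w_k|-|w_k'|).\label{eq:mono}
\end{equation}
By (\ref{eq:coco})--(\ref{eq:mono}), the optimal $\theta(\lambda)$ is unique and is continuous in $(\lambda,\omega)$. We work with the scaled dual point and the active set,
\[
u(\lambda):=\theta(\lambda)/\lambda,\qquad\A(\lambda):=\{k:\ |x_k^Tu(\lambda)|=\omega_k\}.
\]
Every solution is supported in $\A(\lambda)$. Appendix~\ref{app:path} shows that, for all positive weights, $u$ is locally absolutely continuous, with
\begin{equation}
\|u(\lambda)-u(\lambda')\|\le2R\sqrt{\lambda^{-2}-\lambda'^{-2}}\quad(\lambda\le\lambda'),\qquad\int_\mu^{2\mu}\|\dot u\|^2d\lambda\le\frac{2R^2}{\mu^3}.\label{eq:path}
\end{equation}
By the Cauchy--Schwarz inequality on the intervals $[2^j\lambda_d,2^{j+1}\lambda_d]$, the curve $u$ has length at most $3\kappa$ on $[\lambda_d,\infty)$.

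For $S\subseteq[n]$, let $u^S(\lambda)$ be the scaled dual point of the problem that has only the features in $S$. It depends only on their weights. From (\ref{eq:kkt}),
\begin{equation}
u(\lambda)=u^S(\lambda)\quad\text{if }\A(\lambda)\subseteq S,\text{ and also if }|x_k^Tu^S(\lambda)|\le\omega_k\text{ for all }k\notin S.\label{eq:restrict}
\end{equation}

\subsection{Basic idea}

A safe test encloses $\theta(\lambda)$ in a region $\Theta$, and keeps feature $k$ when $|x_k^T\theta|\ge\lambda\omega_k$ for some $\theta\in\Theta$. If $\Theta$ has diameter at most $r\lambda$, then every kept feature lies in
\[
\K_r(\lambda):=\{k:\ |x_k^Tu(\lambda)|+r\ge\omega_k\}.
\]
This holds however $\Theta$ was obtained, so it suffices to study $\K_r$. Note that $\K_0=\A$.

Let $b_k(\lambda)=|x_k^Tu^{[n]\setminus\{k\}}(\lambda)|$, which does not depend on $\omega_k$. Then
\begin{equation}
k\in\K_r(\lambda)\iff b_k(\lambda)+r\ge\omega_k.\label{eq:loo}
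\end{equation}
Indeed, if $b_k\le\omega_k$, then $u=u^{[n]\setminus\{k\}}$ by (\ref{eq:restrict}). If $b_k>\omega_k$, these two points differ, so $k\in\A$ and both sides of (\ref{eq:loo}) hold.

The active set is selected by an optimization problem, yet we will see that it satisfies the same exponential identity as a random sample of the nearly active features. A direction orthogonal to a random sample is almost orthogonal to most of the population. The velocity $\dot u$ is orthogonal to every active feature. Hence most nearly active features approach their thresholds slowly, and few cross them.

\subsection{The law of the active set}

Fix $\lambda$, and put $c_k=|x_k^Tu(\lambda)|$ and $\pi_k=c_k^p$. By (\ref{eq:restrict}), for each $S\subseteq[n]$,
\[
\{\A=S\}=\big\{|x_k^Tu^S|=\omega_k\text{ for }k\in S\big\}\cap\big\{\xi_k>|x_k^Tu^S|^p\text{ for }k\notin S\big\},
\]
and $u=u^S$ on this event. The vector $u^S$ and the first event on the right depend only on $(\xi_k)_{k\in S}$.

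Let ${\cal F}$ be the $\sigma$-field generated by $\A$ and $(\xi_k)_{k\in\A}$. It determines $u$ and $\pi$, and $\xi_k=\pi_k$ for $k\in\A$. Since the exponential law is memoryless, the decomposition above shows that
\begin{equation}
\text{given }{\cal F},\text{ the variables }\xi_k-\pi_k\ (k\notin\A)\text{ are independent standard exponentials.}\label{eq:memoryless}
\end{equation}
In particular $1=\E\xi_k=\E\pi_k+\Prob(k\notin\A)$. Also, for a fixed set $B$, the product $\prod_{k\in B}\frac12e^{\xi_k/2}$ has mean one, and its conditional mean given ${\cal F}$ is $2^{-|\A\cap B|}e^{\pi(B)/2}$. We obtain
\begin{equation}
\E\,\pi([n])=\E|\A|,\qquad\E\big[2^{-|\A\cap B|}e^{\pi(B)/2}\big]=1\quad\text{for every fixed }B\subseteq[n].\label{eq:identity}
\end{equation}
The first identity is a form of the sampling lemma \cite{gw}. The second is analogous to the likelihood identities for stopping sets of Poisson processes \cite{zuyev}.

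\subsection{SAFE-SIZE theorem}

We first bound $\E|\A|$. Let $w$ solve ${\cal P}(\lambda)$, and let $w'$ solve it without feature $k$. By (\ref{eq:mono}), every coordinate other than $k$ contributes a non-positive term to the right side of (\ref{eq:coco}). Thus $\|\theta-\theta'\|^2\le|w_k|\,\|\theta-\theta'\|$, and so $|w_k|\ge\|\theta-\theta'\|\ge\lambda(b_k-\omega_k)$. Since $\Prob(\omega_k=b_k)=0$, (\ref{eq:loo}) shows that almost surely every solution has support exactly $\A$. Moreover, by (\ref{eq:size}),
\[
\sum_k\omega_k(b_k-\omega_k)_+\le R^2/(2\lambda^2).
\]
Put $a_k=\min(b_k,1)$. On $[0,1]$ the density of $\omega_k$ is at least $p\,\omega^{p-1}/e$, so
\[
\E\big[\omega_k(b_k-\omega_k)_+\mid b_k\big]\ge\frac{p\,a_k^{p+2}}{e(p+1)(p+2)}\ge\frac{a_k^{p+2}}{3ep}.
\]
On the other hand, $\Prob(k\in\A\mid b_k)\le a_k^p\le4a_k^{p+2}+2^{-p}$. Summing over $k$ and using $n\le2^p$ gives $\E|\A|\le1+6epR^2/\lambda^2$.

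Now consider the inactive features. By (\ref{eq:memoryless}), given ${\cal F}$ they belong to $\K_r$ independently, with probabilities at most
\[
(c_k+r)^p-c_k^p\le(e^{2pr}-1)(\pi_k+2^{-p}).
\]
To check this inequality, note that its left side is non-decreasing in $c_k$, and that $c+r\le c(1+2r)$ for $c\ge1/2$. The probabilities sum to at most $Q=(e^{2pr}-1)(\pi([n])+1)$. Hence $\E[e^{|\K_r\setminus\A|}\mid{\cal F}]\le e^{2Q}$, and $|\K_r\setminus\A|\le2Q+z$ except with probability $e^{-z}$. By (\ref{eq:identity}) and Markov's inequality, $\pi([n])\le2|\A|+2z$ except with probability $e^{-z}$. We have proved the following.

\thm{SAFE-SIZE}{Fix $\lambda>0$ and $r\ge0$. Almost surely, every solution of ${\cal P}(\lambda)$ has support $\A=\A(\lambda)$. Moreover,
\[
\E|\A|\le1+17\,p\,R^2/\lambda^2,\qquad\E|\K_r\setminus\A|\le(e^{2pr}-1)(1+\E|\A|).
\]
For every $z>0$, with probability at least $1-2e^{-z}$,
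\begin{equation}
|\K_r\setminus\A|\le z+4(e^{2pr}-1)(|\A|+z+1).\label{eq:tail}
\end{equation}}

Thus a safe region whose diameter is a small multiple of $\lambda/p$ keeps hardly more features than the solution uses.

\subsection{SAFE-RANGE theorem}

For each $k$, count the connected components of $\{\lambda\ge\lambda_d:\ k\in\K_r(\lambda)\}$, and let $N_r$ be the sum of these counts. This is the number of entries into $\K_r$ as $\lambda$ decreases, re-entries included.

Fix $k$ and condition on the other weights. The function $h=b_k+r$ is locally absolutely continuous, and it tends to $r$ as $\lambda\to\infty$. By (\ref{eq:loo}), we must count the components of $\{h\ge\omega_k\}$. An unbounded component requires $\omega_k\le r$, which has probability at most $r^p$. Each bounded component ends at its own solution of $h(\lambda)=\omega_k$.

The area formula \cite[Chapter 3]{leoni} states that, for locally absolutely continuous $h$ and Borel $\rho\ge0$,
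\[
\int\#\{\lambda:\ h(\lambda)=a\}\,\rho(a)\,da=\int\rho(h(\lambda))\,|\dot h(\lambda)|\,d\lambda.
\]
We apply it to the density $\rho(a)=pa^{p-1}\Prob(\omega_k>a)$ of $\omega_k$. The expected number of solutions of $h=\omega_k$ is therefore
\[
\E\int_{\lambda_d}^\infty p\,h^{p-1}|\dot h|\,\mathbf 1\{h<\omega_k\}\,d\lambda.
\]
On the open set $\{h<\omega_k\}$ we have $u=u^{[n]\setminus\{k\}}$. There $h=c_k+r$, and $|\dot h|\le|x_k^T\dot u|$ almost everywhere. Treating $c_k\ge1/2$ and $c_k<1/2$ separately gives $(c_k+r)^{p-1}\le2e^{2pr}(\pi_k+2^{-p})$. We also have $nr^p\le(2r)^p\le e^{2pr}$. Summing over $k$,
\begin{equation}
\E N_r\le e^{2pr}\Big(1+2p\int_{\lambda_d}^\infty\E\Big[\sum_k\pi_k|x_k^T\dot u|+\|\dot u\|\Big]d\lambda\Big).\label{eq:rice}
\end{equation}

If $k\in\A(\lambda)$, then $x_k^Tu(\cdot)$ has an extremum at $\lambda$, because it always lies in $[-\omega_k,\omega_k]$. So $x_k^T\dot u(\lambda)=0$ whenever $\dot u(\lambda)$ exists. The sum in (\ref{eq:rice}) is thus at most $D(\lambda)\|\dot u\|$, where
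\[
D(\lambda):=\max_v\Big\{\sum_k\pi_k|x_k^Tv|\ :\ \|v\|\le1,\ \ x_k^Tv=0\text{ for all }k\in\A(\lambda)\Big\}.
\]
The obvious estimate $D\le\pi([n])$ is of the order of $|\A|$. The central step of the proof, carried out in appendix~\ref{app:D}, replaces this by its square root:
\begin{equation}
\E\,D(\lambda)^2\le C\,(1+\E|\A(\lambda)|).\label{eq:D}
\end{equation}
Let $\bar s=\sup_{\lambda\ge\lambda_d}\E|\A(\lambda)|$. By (\ref{eq:path}), (\ref{eq:D}) and the Cauchy--Schwarz inequality, for $\mu\ge\lambda_d$,
\[
\int_\mu^{2\mu}\E\big[(D+1)\|\dot u\|\big]d\lambda\le\big(C\mu(1+\bar s)\big)^{1/2}\big(2R^2/\mu^3\big)^{1/2}\le C\sqrt{1+\bar s}\;\frac R\mu.
\]
Summing over $\mu=2^j\lambda_d$ bounds the integral in (\ref{eq:rice}) by $C\kappa\sqrt{1+\bar s}$. The SAFE-SIZE theorem gives $1+\bar s\le18p\kappa^2$.

Finally we relate $N_0$ to breakpoints. Suppose a minimal linear dependence $\sum_k\alpha_kx_k=0$ involves only features that are active at the same $\lambda$. Then $\sum_k\pm\alpha_k\omega_k=0$ for some signs. Up to scaling there are finitely many such equations, and each has probability zero. So almost surely the active columns are independent at every $\lambda$. For the LASSO, the equations $x_k^T(Xw-y)=\pm\lambda\omega_k$, $k\in\A$, then determine $w$. It is affine in $\lambda$ on any interval where $\A$ is constant.

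\thm{SAFE-RANGE}{For every $X$, $y$ and $r\ge0$,
\[
\E N_r\le Ce^{2pr}\,\kappa\,p\,\sqrt{1+\bar s},\qquad\text{and hence}\qquad\E N_r\le Ce^{2pr}\,\kappa^2p^{3/2}.
\]
Almost surely, the solution of ${\cal P}(\lambda)$ is unique for all $\lambda$, and is piecewise linear with at most $2N_0$ breakpoints in $(\lambda_d,\infty)$.}

\section{Using SAFE}\label{sec:using}

\subsection{SAFE under a memory limit}

Suppose the features and their weights are stored on disk and read in sequential passes. Algorithm~\ref{alg} is a variant of the staged scheme of \cite{safe}. It fixes the radius of the safe region first, and then lowers $\lambda$ as far as that radius permits. Related devices appear in \cite{blitz,larsson}.

\begin{algorithm}[h]
\textbf{given} $X$, $y$, $\lambda_d$, and weights drawn as in (\ref{eq:weights}).

\textbf{initialize} $\lambda_0=\infty$, $u_0=0$.

\textbf{repeat}
\begin{enumerate}
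\item In one pass, find $F=\{k:\ |x_k^Tu_0|+1/p\ge\omega_k\}$. Hold only these features in memory.
\item Follow the solution of the problem restricted to $F$ as $\lambda$ decreases from $\lambda_0$. Stop as soon as $\|u^F(\lambda)-u_0\|=1/p$ or $\lambda=\lambda_d$.
\item Set $\lambda_0:=\lambda$ and $u_0:=u^F(\lambda)$.
\end{enumerate}
\textbf{until} $\lambda_0=\lambda_d$.
\caption{Sequential SAFE with random weights}\label{alg}
\end{algorithm}

If $u_0=u(\lambda_0)$, then $F=\K_{1/p}(\lambda_0)$ contains $\A(\lambda_0)$, so $u^F(\lambda_0)=u_0$. During the stage, each $k\notin F$ satisfies $|x_k^Tu^F(\lambda)|<\omega_k$. By (\ref{eq:restrict}) we get $u^F=u$, and the elimination is safe. Every stage but the last covers a length at least $1/p$ of the curve $u$, so there are at most $1+3\kappa p$ stages. A feature is added to $F$ at most once for each component counted by $N_{1/p}$.

To bound the memory, consider the fixed grid defined by $(R/\lambda_i)^2=\kappa^2-i/(4p^2)$, for integers $0\le i<4\kappa^2p^2$. By (\ref{eq:path}), each $\lambda\ge\lambda_d$ has a grid point with $\|u(\lambda)-u(\lambda_i)\|\le1/p$. Then $\K_{1/p}(\lambda)\subseteq\K_{2/p}(\lambda_i)$. Apply (\ref{eq:tail}) at every grid point, with $r=2/p$ and $z=\log(10\kappa^2p^2/\delta)$. With probability at least $1-\delta$,
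\begin{equation}
\max_{\lambda\ge\lambda_d}|\K_{1/p}(\lambda)|\le M:=C\big(s_{\max}+\log(\kappa p/\delta)\big),\label{eq:M}
\end{equation}
where $s_{\max}$ is the largest number of non-zeros in a solution for $\lambda\ge\lambda_d$.

\thm{SAFE-MEMORY}{Algorithm~\ref{alg} always returns the exact solution path on $[\lambda_d,\infty)$, in at most $1+3\kappa p$ passes. The expected total number of additions to $F$ is at most $C\kappa^2p^{3/2}$. For $\delta\in(0,1)$, with probability at least $1-\delta$, the set $F$ never has more than the number $M$ of features given in (\ref{eq:M}).}

\subsection{The original SAFE-LASSO test}

The same analysis covers the test of \cite{safe}, applied to the columns $x_k/\omega_k$. Let $\theta_0=\theta(\lambda_0)$, $g=\theta_0+y$ and $\eta=1-\lambda/\lambda_0\in[0,1)$. Every point $\theta$ of the region used by that test satisfies $\|\theta+y\|\le\|g-\eta\theta_0\|$ and $g^T(\theta-\theta_0)\ge0$. Therefore
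\[
\|\theta-\theta_0\|^2=\|\theta+y\|^2-\|g\|^2-2g^T(\theta-\theta_0)\le\eta\big(\|\theta_0\|^2-2g^T\theta_0\big)\le\eta R^2.
\]
With $t=R/\lambda$ and $t_0=R/\lambda_0$, it follows that
\[
\|\theta/\lambda-u(\lambda_0)\|\le t\sqrt\eta+(t-t_0)\le2\sqrt{t^2-t_0^2}.
\]
So a step with $t^2-t_0^2\le1/(4p^2)$ keeps only features of $\K_{1/p}(\lambda_0)$. With steps of this size, the scheme of \cite{safe} reaches $\lambda_d$ in at most $\lceil4\kappa^2p^2\rceil$ stages. It respects the memory bound (\ref{eq:M}) with probability at least $1-\delta$. Over all stages together, it keeps at most $C\kappa^2p^{3/2}$ distinct features in expectation.

\section{SAFE applied to general smooth convex losses}\label{sec:general}

Consider the problem
\begin{equation}
\min_w\ L(Xw)+\lambda\|w\|_\omega,\label{eq:general}
\end{equation}
where $L:\reals^m\to[0,\infty)$ is convex and $\nabla L$ is $\beta$-Lipschitz. We assume neither separability nor a second derivative. An unpenalized intercept is included. Indeed, replacing $L(z)$ by $\inf_\nu L(z+\nu b)$ restricts the $(1/\beta)$-strongly convex conjugate of $L$ to the subspace $b^T\theta=0$, which preserves the hypothesis.

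\subsection{SAFE-SMOOTH theorem}

Dividing the objective by $\beta$, we may take $\beta=1$. Define $\theta=\nabla L(Xw)$, and let $R$ be any number with $R^2\ge2L(0)$. A solution exists because $L\ge0$ and the weights are positive. We check the three facts of section~\ref{sec:dual}.

Condition (\ref{eq:kkt}) is the subgradient optimality condition. Inequality (\ref{eq:coco}) is the co-coercivity of the gradient of a $1$-smooth convex function \cite[Theorem 2.1.5]{nesterov}. For (\ref{eq:size}), combine
\[
0\le L(Xw-\theta)\le L(Xw)-\tfrac12\|\theta\|^2\qquad\text{and}\qquad L(Xw)+\lambda\|w\|_\omega\le L(0).
\]
Apart from the statement about uniqueness and linear pieces, the proofs of the three preceding theorems used nothing else.

\thm{SAFE-SMOOTH}{For problem (\ref{eq:general}), let $u(\lambda)=\nabla L(Xw)/\lambda$ at an optimal $w$. Let $R\ge\sqrt{2\beta L(0)}$ and $\kappa=R/\lambda_d\ge1$. Then the SAFE-SIZE theorem, the bounds on $\E N_r$ and the SAFE-MEMORY theorem hold unchanged. In particular, the active set changes at most $C\kappa^2p^{3/2}$ times on $[\lambda_d,\infty)$ in expectation.}

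\subsection{SAFE for sparse logistic regression}

The logistic loss, summed over $m$ observations, has $\beta=1/4$ and $L(0)\le m\log2$. Suppose the data entries lie in $[-1,1]$ and the smallest penalty is $m\mu$, with $\mu\le1$. After dividing the columns by $\sqrt m$ we may take $\kappa=1/\mu$. The active set therefore changes $O(p^{3/2}/\mu^2)$ times in expectation along the exact, curved path, whatever the sample size. The same holds for the squared hinge loss. The plain hinge loss of \cite{safe} is not smooth, and our theorems do not cover it.

\section{Worst-case examples}\label{sec:examples}

We call a set of features \emph{safe on an interval} if it contains the support of every solution for every $\lambda$ in that interval.

\subsection{The order $\kappa^2p^{3/2}$ is attained}

Let $0<\epsilon\le10^{-3}$ and $N=\lfloor\epsilon^{-3/2}/200\rfloor\ge158$. For $j\in[N]$, define
\[
\alpha_j=\frac12+\frac j{4N},\qquad d_j=\frac14(1-\alpha_j^2,\ 2\alpha_j),\qquad x_j=\Big(d_j,\frac{e_j}{\sqrt2}\Big)\in\reals^{2+N},\qquad y=(1,1,0,\ldots,0).
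\]
These columns are independent and have norm at most one. For now the weights are arbitrary positive numbers.

Fix $k$ and write $\alpha=\alpha_k$. For $h\in[1,2]$, let $z=\frac{4h}{1+\alpha^2}(1,\alpha)$. Then
\[
d_j^Tz=h\Big(1-\frac{(\alpha_j-\alpha)^2}{1+\alpha^2}\Big),\qquad\text{so}\qquad\frac{15}{16}h\le d_j^Tz\le h\Big(1-\frac{(\alpha_j-\alpha)^2}2\Big).
\]
Put $v_j=2(d_j^Tz-\omega_j)_+$, $V(h)=\sum_jv_j$ and $\psi=z+\sum_jv_jd_j\in\reals^2$. Suppose that $\psi_1=\psi_2=t$. Then $w=v/t$ solves ${\cal P}(1/t)$ by (\ref{eq:kkt}), because
\[
t\,x_j^T(y-Xw)=d_j^Tz-v_j/2=\min(d_j^Tz,\omega_j).
\]
Since all $\alpha_j$ lie in $[1/2,3/4]$, we have
\[
-2h+V(h)/16\le\psi_2-\psi_1\le-h/2+V(h)/3.
\]
If $V(1)\le1$ and $V(2)>64$, there is thus an $h\in(1,2)$ with $\psi_1=\psi_2$. At that point $V\le32h$, and $t\le4h+V/4<24$. If also $\omega_k\le1$, then $v_k=2(h-\omega_k)>0$. Under these three conditions, feature $k$ has a non-zero coefficient at some $\lambda>1/24$.

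The condition $V(2)>64$ holds once $37$ weights are at most one, since each contributes at least $7/4$. For the condition on $V(1)$, we use
\[
V(1)\le2\sum_j\big(1-(\alpha_j-\alpha)^2/2-\omega_j\big)_+.
\]

First let all weights lie in $[1-\epsilon,1]$. Each term of the sum is at most $\epsilon$, and at most $1+8N\sqrt{2\epsilon}$ terms are non-zero. So $V(1)\le2\epsilon+23N\epsilon^{3/2}\le1/8$, and the three conditions hold for every $k$.

Next let the weights be random, with $p=1/\epsilon$. For $a\in[0,1]$ we have $\E(a-\omega_j)_+\le a^{p+1}/(p+1)$. Hence
\[
\E V(1)\le\frac2p\sum_je^{-p(\alpha_j-\alpha)^2/2}\le\frac2p\Big(1+4N\sqrt{2\pi/p}\Big)\le\frac18,
\]
and $\Prob(V(1)>1)\le1/8$. Each weight is at most one with probability $1-1/e$. By Hoeffding's inequality, the probability that fewer than $37$ are is below $10^{-3}$. For each $k$, the three conditions hold together with probability at least $1/2$.

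Finally, take $J=\lfloor\kappa^2/1152\rfloor$ copies of this instance on disjoint sets of rows. The problem separates over the copies. We have $R=\sqrt{2J}$, so $\lambda_d=R/\kappa\le1/24$.

\thm{SAFE-LOWER}{There is an absolute constant $c>0$ such that, for all $\kappa\ge34$ and $0<\epsilon\le10^{-3}$, some LASSO instance with $\|y\|/\lambda_d=\kappa$ and $c\kappa^2\epsilon^{-3/2}\le n\le\kappa^2\epsilon^{-3/2}$ has the following properties.
\begin{enumerate}
\item For any weights in $[1-\epsilon,1]$, every feature has a non-zero coefficient at some $\lambda\ge\lambda_d$.
\item For random weights with $p=1/\epsilon$, at least $n/2$ features do so in expectation.
\end{enumerate}}

When $\kappa\le2^{p/3}$, the instance satisfies $n\le2^p$. The second property then shows that the bound $\kappa^2p^{3/2}$ is sharp, and that it holds as a lower bound for any set that is safe on $[\lambda_d,\infty)$. The first property shows that choosing the weights after inspecting the data cannot improve the exponents.

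\subsection{Without weights, exponentially many stages can be needed}

The SAFE-LASSO region grows as $\lambda$ decreases from $\lambda_0$, and the threshold falls. The features kept for a step from $\lambda_0$ to $\lambda$ are therefore safe on all of $[\lambda,\lambda_0]$. We bound the number of stages of any scheme with this property. The construction is in the spirit of deformed products \cite{az} and composed sawtooth maps \cite{telgarsky}.

Fix integers $q,\ell\ge2$. Let $T:[0,1]\to[0,1]$ interpolate the values $T(i/q)=i\bmod2$ linearly, and extend its two end pieces to $\reals$. Set $g^-(\chi)=2q\sum_{i=1}^{q-1}|\chi-i/q|$ and $g^+=T+g^-$. Both functions are convex, with exactly $q$ affine pieces and breakpoints $i/q$. From an input $z_0$, define $\chi_0=z_0-2$ and
\[
z_{2j-1}=g^+(\chi_{j-1}),\qquad z_{2j}=g^-(\chi_{j-1}),\qquad\chi_j=z_{2j-1}-z_{2j}=T(\chi_{j-1}),\qquad j\in[\ell].
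\]
Let $d=2\ell$. In the variables $\zeta_i=\eta^iz_i$, this recursion reads
\begin{equation}
\zeta_i=\max_{a\in[q]}\,(\alpha_{ia}^T\zeta+\beta_{ia}),\qquad i\in[d].\label{eq:net}
\end{equation}
Here $\alpha_{ia}$ involves only coordinates below $i$, and all $\alpha_{ia}$ and $\beta_{ia}$ are $O(\eta)$ as $\eta\to0$ with $q,\ell$ fixed.

Index the rows by $*,0,1,\ldots,d$, and take the features and response
\[
x_*=e_*,\qquad x_{ia}=(1+\beta_{ia})e_*+\alpha_{ia}-e_i,\qquad y=3e_*+\bar y,\qquad\bar y=e_0-\frac1d\sum_{i=1}^de_i.
\]
For $t\in[1,4]$, let $\zeta(t)$ be the projection of $t\bar y$ onto $\{\zeta:\ \alpha_{ia}^T\zeta+\beta_{ia}\le\zeta_i\text{ for all }i,a\}$. It is continuous in $t$. It is bounded uniformly for small $\eta$, since the polyhedron contains $(0,1,\ldots,1)$. Its Lagrange multipliers $v_{ia}\ge0$ satisfy
\[
t\bar y-\zeta=\sum_{i,a}v_{ia}(\alpha_{ia}-e_i).
\]
With $\mu_i=\sum_av_{ia}$, this gives $\mu_i=t/d+\zeta_i+O(\eta\sum_j\mu_j)$, so the $\mu_i$ are bounded. Feasibility gives $\zeta_i\ge-O(\eta)$, so $\mu_i>0$ for small $\eta$. Complementary slackness now yields (\ref{eq:net}). Consequently $\zeta_i=O(\eta)$ and $\mu_i=t/d+O(\eta)$ for $i\ge1$, while $\zeta_0=t+O(\eta)$.

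Set $v_*=3t-1-\sum_{i,a}v_{ia}(1+\beta_{ia})=2t-1+O(\eta)>0$. Then $ty-Xv=e_*+\zeta$. The inner product of this vector with $x_*$ is one. Its inner product with $x_{ia}$ lies in $[1-O(\eta),1]$, and equals one exactly when $a$ attains the maximum in (\ref{eq:net}). So $v/t$ solves the unweighted LASSO at $\lambda=1/t$, with at most $2d+1$ active features.

As $t$ goes from $1$ to $4$, the input $\chi_0$ crosses $[0,1]$. Consider the first times at which it reaches the multiples of $q^{1-\ell}$. Between two consecutive such times, $\chi_{\ell-1}$ goes from one end of $[0,1]$ to the other. On the way, each of the $2q$ features with $i\in\{d-1,d\}$ is at some moment the unique maximizer in (\ref{eq:net}), and then has a positive coefficient. No set of fewer than $2q$ features is safe on any one of these $q^{\ell-1}$ intervals.

Halving $X$ brings the column norms below one and gives $\lambda_d=1/8$. Since $\|y\|^2\le11$, we obtain the following.

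\thm{SAFE-STAGES}{For all $q,\ell\ge2$ there is an unweighted LASSO instance with $m=2\ell+2$, $n=2\ell q+1$ and $\kappa\le27$, in which at most $4\ell+1$ features are active at any $\lambda\in[\lambda_d,4\lambda_d]$. Any division of $[\lambda_d,4\lambda_d]$ into stages, each with a safe set of fewer than $2q$ features, has at least $q^{\ell-1}$ stages.}

With random weights, Algorithm~\ref{alg} handles the same data in $O(p)$ stages. Since $s_{\max}\le m$ almost surely, it holds $O(m+\log(p/\delta))$ features with probability at least $1-\delta$.

\appendix

\section{Regularity of $u(\lambda)$}\label{app:path}

Choose a solution $w(\lambda)$ for each $\lambda$, and let $\nu(\lambda)=\|w(\lambda)\|_\omega\le R^2/(2\lambda)$. For $\lambda<\lambda'$, inequalities (\ref{eq:coco}) and (\ref{eq:mono}) give
\begin{equation}
\|\theta(\lambda)-\theta(\lambda')\|^2\le(\lambda'-\lambda)\big(\nu(\lambda)-\nu(\lambda')\big).\label{eq:holder}
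\end{equation}
In particular $\nu$ is non-increasing. With $t=R/\lambda$ and $t'=R/\lambda'$,
\[
\|u(\lambda)-u(\lambda')\|\le\frac{\|\theta(\lambda)-\theta(\lambda')\|}{\lambda'}+(t-t')\le\sqrt{t'(t-t')/2}+(t-t')\le2\sqrt{t^2-t'^2}.
\]
This is the first part of (\ref{eq:path}).

Take disjoint intervals in $[\mu,\infty)$ of total length $\Delta$. By (\ref{eq:holder}) and the Cauchy--Schwarz inequality, the norms of the increments of $\theta$ over them sum to at most $\sqrt{\Delta\,\nu(\mu)}$. So $\theta$ and $u$ are locally absolutely continuous. Almost everywhere, (\ref{eq:holder}) gives $\|\dot\theta\|^2\le-\dot\nu$, and (\ref{eq:size}) gives $\|\dot u\|\le\|\dot\theta\|/\lambda+R/\lambda^2$. Hence
\[
\int_\mu^{2\mu}\|\dot u\|^2d\lambda\le\frac{2\nu(\mu)}{\mu^2}+\frac{2R^2}{3\mu^3}\le\frac{2R^2}{\mu^3}.
\]

\section{Bounding $D(\lambda)$}\label{app:D}

We prove (\ref{eq:D}). Identity (\ref{eq:identity}) applies to a fixed set of features, whereas the maximizing direction $v$ depends on the weights. We pass from one to the other by shifting a Gaussian measure, as in PAC-Bayesian margin bounds \cite{lst}.

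Let $g\sim{\cal N}(0,I_m)$ be independent of the weights, and let $\E_g$ denote integration over $g$ alone. For $j=0,1,\ldots$, define
\[
\tau_j=\sqrt{2j\log4},\qquad B_j(g)=\{k:\ |x_k^Tg|\ge\tau_j\},\qquad\Phi_j(g)=\tfrac12\pi(B_j(g))-|\A\cap B_j(g)|.
\]
For fixed $g$, the set $B_j(g)$ does not depend on the weights. So (\ref{eq:identity}) gives $\E e^{\Phi_j(g)}\le1$. By Fubini's theorem, the variable
\[
Z:=\log\sum_{j\ge0}e^{-j}\,\E_ge^{\Phi_j(g)}
\]
satisfies $\E e^Z\le2$. Since $a_+^2\le e^a$ for all real $a$, we also have $\E Z_+^2\le2$.

Now fix the weights. For every $z\in\reals^m$, a change of variables and Jensen's inequality give
\[
e^{j+Z}\ge\E_ge^{\Phi_j(g)}=\E_ge^{\Phi_j(g+z)-z^Tg-\|z\|^2/2}\ge e^{\E_g\Phi_j(g+z)-\|z\|^2/2}.
\]
Thus, simultaneously for all $j$ and $z$,
\begin{equation}
\E_g\Phi_j(g+z)\le\tfrac12\|z\|^2+j+Z.\label{eq:shift}
\end{equation}

Let $\sigma=1+|\A|+\pi([n])$ and $\gamma_j=2^j/\sqrt\sigma$. Let $v$ be feasible in the definition of $D$, and take $z=\tau_jv/\gamma_j$. Then $\frac12\|z\|^2\le\sigma4^{-j}j\log4$.

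If $k\in\A$, then $x_k^Tz=0$, so $k\in B_j(g+z)$ with probability at most $e^{-\tau_j^2/2}=4^{-j}$. If $|x_k^Tv|>\gamma_j$, then $|x_k^Tz|\ge\tau_j$, so by symmetry of $g$ that probability is at least $1/2$. Inequality (\ref{eq:shift}) therefore implies
\[
\pi\big(\{k:\ |x_k^Tv|>\gamma_j\}\big)\le4\big[\sigma4^{-j}(1+j\log4)+j+Z_+\big].
\]

Every $a\in[0,1]$ satisfies $a\le\gamma_0+\sum_{j:\gamma_j<1}\gamma_j\mathbf 1\{a>\gamma_j\}$. For the indices in this sum we have $j\le\sqrt\sigma$, and the $\gamma_j$ add up to at most $2$. Taking $a=|x_k^Tv|$ and summing against $\pi$,
\[
\sum_k\pi_k|x_k^Tv|\le\sqrt\sigma+4\sqrt\sigma\sum_{j\ge0}2^{-j}(1+j\log4)+8(\sqrt\sigma+Z_+)\le29\sqrt\sigma+8Z_+.
\]
The right side does not depend on $v$, so it bounds $D$. By (\ref{eq:identity}) we have $\E\sigma=1+2\E|\A|$. Squaring and taking expectations proves (\ref{eq:D}).

\end{document}
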